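# STOCHASTIC CONVEX PROGRAMMING: A SUPERLINEAR LOWER BOUND FOR DECOMPOSITION BY LINEAR PRICES

Claude

*Autonomous unpublished manuscript*

Lower bounds are established for methods that solve a two-stage stochastic convex program by pricing non-anticipativity. The first-stage decision lies in $[-1,1]^n$, the scenarios are finite in number, and the recourse costs are 1-Lipschitz for the $\ell^1$ norm. In each round a method sends one linear price to each scenario and learns only a best response and its value. For large $n$ and $2^{-n}\le\varepsilon\le n^{-2}$, every such method, even if randomized, needs $\Omega(n^{4/3}\log(1/\varepsilon)/\log n)$ rounds in the worst case to find an $\varepsilon$-optimal decision. For $\varepsilon=n^{-2}$, it needs $\Omega(n^{4/3})$ rounds already on linear programs with at most $n$ equally likely scenarios. Methods that announce trial decisions need only $O(n\log(n/\varepsilon))$ rounds, so decomposition by prices is slower by a power of the dimension. The exact exponent of $n$, which lies between $4/3$ and $2$, is left open.

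## 1. Introduction

We consider the following stochastic program: find $x\in C=[-1,1]^n$ minimizing

$$F(x)=\sum_{s\in S}\sigma_s f_s(x). \tag{1}$$

The set $S$ of scenarios is finite, the $\sigma_s$ are probabilities, and $f_s(x)$ is the cost of the first-stage decision $x$ followed by an optimal recourse in scenario $s$. Each $f_s$ belongs to the class $\mathscr F$ of convex functions on $\mathbb R^n$ satisfying

$$|f(x)-f(x')|\le\|x-x'\|_1. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm and $\min F$ for the minimum over $C$.

By the theorem of Rockafellar–Wets (1975), a point $\bar x\in C$ is optimal if and only if there are prices $\rho_s\in\mathbb R^n$ satisfying the following conditions, which are their (c) and (d).

*Kuhn–Tucker conditions*

(c) *$\bar x$ minimizes $x\cdot\sum_s\sigma_s\rho_s$ over $C$;*

(d) *for each $s$, $\bar x$ minimizes $f_s(x)-\rho_s\cdot x$ over $\mathbb R^n$.*

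Rockafellar and Wets interpreted $\rho$ as the price of non-anticipativity. They also suggested that dual methods could exploit the separation of (d) into one problem per scenario. Our question is how efficient such methods can be.

Two kinds of method will be compared. Both know $n$, $S$ and $\sigma$, and both may use random choices, unlimited memory and unlimited computation. They differ in how they learn about the costs.

*Methods of decomposition*

(P) *In each round, a price method chooses one vector $\rho_s\in\mathbb R^n$ for every $s$. It receives the numbers*

$$g_s(\rho_s)=\max_{x\in C}\{\rho_s\cdot x-f_s(x)\} \tag{3}$$

*and, for every $s$, a maximizer, called the response.*

(Q) *In each round, a quantity method chooses $x\in C$. It receives, for every $s$, the value and a subgradient of $f_s$ at $x$.*

The prices in (P) need not have mean zero. A fixed rule for choosing among maximizers is regarded as part of the program. Class (P) contains the method of Dantzig–Wolfe (1960) applied to the non-anticipativity constraints. It also contains subgradient, bundle and cutting-plane methods for the associated dual, as used by Carøe–Schultz (1999). Class (Q) is the setting of Benders (1962) and Van Slyke–Wets (1969).

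Quantity methods reach accuracy $\varepsilon$ in $O(n\log(n/\varepsilon))$ rounds, however many scenarios there are. We prove that price methods cannot do so. Theorem 1 shows that, for large $n$, they need $\Omega(n^{4/3})$ rounds to reach accuracy $n^{-2}$ on stochastic linear programs. This holds whether one asks for the decision, the price system or only the optimal value. Theorem 2 shows that, for convex costs and $2^{-n}\le\varepsilon\le n^{-2}$, finding the decision takes $\Omega(n^{4/3}\log(1/\varepsilon)/\log n)$ rounds.

The classical lower bound for convex minimization in dimension $n$ has order $n\log(1/\varepsilon)$ [Nemirovski–Yudin (1983)]. Closest to our subject are the bounds of Klein–Young (2015) for Dantzig–Wolfe methods in packing problems and of Lan (2013) for methods based on linear optimization. Arjevani–Shamir (2015) and Woodworth–Srebro (2016) treat sums whose terms are accessed separately. None of these gives a number of rounds superlinear in the dimension. Superlinear bounds are known when memory is restricted [Marsden et al. (2022)] or when each answer is a single number [Kerger (2026)], but neither restriction is present here. In the other direction, Dong et al. (2022) minimize decomposable sums with a total number of calls nearly linear in the sum of the dimensions of the terms. Our bounds count successive rounds, and we make no such claim about the total number of calls.

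Three ingredients are borrowed. Chains of hidden objects that must be discovered in order are standard in oracle complexity; see Nemirovski (1994). The use of graphs of polynomials as nearly disjoint sets goes back to Kautz–Singleton (1964). Placing a small copy of a hard problem near the solution of another is an idea of Nemirovski–Yudin (1983). What is new is a chain of order $n^{1/3}$ links, each of which costs order $n$ rounds, although the whole program has only $n$ first-stage variables.

Section 2 records the upper bounds. Sections 3 and 4 contain the two theorems, and section 5 discusses their meaning.

## 2. The dual problem

The dual objective is

$$G(\rho)=\min_{x\in C}\ x\cdot\sum_s\sigma_s\rho_s-\sum_s\sigma_s g_s(\rho_s). \tag{4}$$

For $x\in C$, the difference $F(x)-G(\rho)$ is the error in (c) plus the expected error in (d), the latter measured over $C$. In particular $G(\rho)\le\min F$. We call $x\in C$ *$\varepsilon$-optimal* if $F(x)\le\min F+\varepsilon$, and we call $\rho$ *$\varepsilon$-optimal* if $G(\rho)\ge\min F-\varepsilon$.

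It is enough to consider prices in $C$. Indeed, let $\rho\in\mathbb R^n$, let $\rho'$ be its projection on $C$, and let $\chi$ be the response to $\rho'$. Replace $\chi_i$ by $\operatorname{sign}\rho_i$ whenever $|\rho_i|>1$. By (2), the new point is still a maximizer for $\rho'$. It also maximizes $(\rho-\rho')\cdot x$ over $C$. Hence it is a maximizer for $\rho$, and

$$g_s(\rho)=g_s(\rho')+\|\rho-\rho'\|_1. \tag{5}$$

We always answer prices outside $C$ in this way.

In our examples, the response to a price in $C$ minimizes $f_s(x)-\rho\cdot x$ over all of $\mathbb R^n$. For other prices that function is unbounded below, by (2). The lower bounds therefore also hold when the subproblems are posed over $\mathbb R^n$, as in (d).

The next proposition is a consequence of known techniques: the method of centers of gravity [Levin (1965), Newman (1965)] and the reduction of separation to optimization [Grötschel et al. (1988), Lee et al. (2018)].

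**Proposition 1.** *Let $0<\varepsilon\le1/2$. A pair with $x\in C$ and $F(x)-G(\rho)\le\varepsilon$ can be found by a quantity method in $O(n\log(n/\varepsilon))$ rounds, and by a price method in $O(n^2\log^2(n/\varepsilon))$ rounds.*

*Proof.* Suppose that at any $x^k\in C$ we can obtain affine functions $\ell_s^k\le f_s$ on $C$, with slopes in $C$, such that $\ell^k_s(x^k)\ge f_s(x^k)-\varepsilon/2$. Put $\ell^k=\sum_s\sigma_s\ell_s^k$.

Starting from $C$, take for $x^k$ the center of gravity of the remaining body, and discard the points where $\ell^k>\ell^k(x^k)$. Stop if $\ell^k$ is constant. Each cut retains at most the fraction $1-1/e$ of the volume [Grünbaum (1960)]. With $\lambda=\varepsilon/(4n)$, the volume therefore falls below $\lambda^n\operatorname{vol}C$ after $O(n\log(n/\varepsilon))$ cuts.

Let $\hat F$ and $\hat G$ correspond to the costs $\hat f_s=\max_k\ell_s^k$, and let $\hat x$ minimize $\hat F$ over $C$. Some point $y\in(1-\lambda)\hat x+\lambda C$ has been discarded, say at step $k$. Then

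$$\ell^k(x^k)\le\ell^k(y)\le\hat F(y)\le\min\hat F+\varepsilon/2.$$

If we stopped at a constant $\ell^k$, the same holds with $y=\hat x$. Thus the iterate $x$ with the least value $\ell^k(x^k)$ satisfies $F(x)\le\min\hat F+\varepsilon$. The Kuhn–Tucker conditions for $\hat F$ supply $\rho$ with $\min\hat F=\hat G(\rho)\le G(\rho)$.

A quantity method obtains the $\ell^k_s$ in one round. A price method uses the formula

$$f_s(x^k)=\max_{r\in C}\{r\cdot x^k-g_s(r)\}.$$

Each response gives a supergradient of this concave function of $r$. The cutting procedure above, run for all $s$ at once, finds $\varepsilon/2$-maximizers $r_s$ in $O(n\log(n/\varepsilon))$ rounds. Take $\ell_s^k(x)=r_s\cdot x-g_s(r_s)$. ∎

## 3. The lower bound

From now on $n$ exceeds a sufficiently large absolute constant. By Bertrand's postulate there is a prime $p$ with $17p^3\le n<136p^3$. Put

$$T=\lfloor p/20\rfloor,\qquad m=16p^3,\qquad R=Tp^3,\qquad\delta=20/p. \tag{6}$$

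The number $R$ has order $n^{4/3}$.

Let $U$ be the set of the $p^{20}$ polynomials of degree less than 20 over the field $\mathbb F_p$. For $u\in U$, let $c(u)\in\{0,1\}^{\mathbb F_p\times\mathbb F_p}$ be the indicator of the graph of $u$. Then

$$c(u)\cdot c(u)=p,\qquad c(u)\cdot c(u')\le\delta p\quad\text{for }u\ne u'. \tag{7}$$

Divide the coordinates of $x\in\mathbb R^n$ into blocks $\xi_0,\dots,\xi_T\in\mathbb R^{\mathbb F_p\times\mathbb F_p}$, a block $z\in\mathbb R^m$, and unused coordinates. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and let $\bar z$ be their average.

Set $u_0=0$. The hidden data are chosen independently and uniformly. They are polynomials $u_1,\dots,u_T\in U$ and, for $1\le j\le T$ and $t\in\mathbb F_p$, subsets $A_{jt}$ of $\{1,\dots,m\}$ of size $m/4$.

There are $N=Tp^2+1\le p^3$ equally likely scenarios. Each has a polytope $K_s\subset[0,1]^n$ and the cost

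$$f_s(x)=\min_{y\in K_s}\|x-y\|_1. \tag{8}$$

Scenario 0 has $K_0=\{x\in[0,1]^n:\xi_0=c(u_0),\ z=\bar z\}$. The others are indexed by $s=(j,t,v)$, with $1\le j\le T$ and $t,v\in\mathbb F_p$. We call $j$ the *layer* of $s$.

The polytope of $s=(j,t,v)$ consists of the points of $[0,1]^n$ for which $(\xi_{j-1},\xi_j,z)$ lies in the convex hull of a list of triples. The *standard list* consists of

$$(c(u),c(u'),\bar z)\qquad\text{for }u(t)\ne v, \tag{9}$$

$$\bigl(c(u),c(u'),\tfrac12(e_i+e_l)\bigr)\qquad\text{for }u(t)=v, \tag{10}$$

where $u,u'\in U$ and $1\le i,l\le m$. It does not involve the hidden data.

If $v\ne u_{j-1}(t)$, the scenario uses the standard list. If $v=u_{j-1}(t)$, we call the scenario *special* and make two changes. We delete the triples (10) for which $u=u_{j-1}$ and neither $i$ nor $l$ belongs to $A_{jt}$. We then add the *link*

$$(c(u_{j-1}),c(u_j),\bar z). \tag{11}$$

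Note that the link lies in the convex hull of the standard list.

Call this program $\mathbf P$. Let $\mathbf P^-$ be the same program with the links of layer $T$ omitted. Both are stochastic linear programs with complete recourse and of size polynomial in $n$. Their recourse matrices depend on the scenario.

The point

$$x^*=(c(u_0),\dots,c(u_T),\bar z,0)$$

belongs to every polytope of $\mathbf P$, by (9) and (11). Hence $\mathbf P$ has optimal value 0.

Write $D(x)=\max_s f_s(x)$. Say that $x$ *decodes to* $u$ if $u$ is the unique maximizer of $c(u)\cdot\xi_T$ over $U$.

**Proposition 2.** *In $\mathbf P$, if $D(x)\le1/n$, then every point within $\ell^\infty$ distance $1/10$ of $x$ decodes to $u_T$. In $\mathbf P^-$, one has $D(x)\ge1/(10p)$ for all $x\in\mathbb R^n$.*

*Proof.* Define the affine functions

$$d_j(x)=1-c(u_j)\cdot\xi_j/p.$$

Let $s=(j,t,v)$ be special, and write $z(A)$ for the sum of the $z_i$ over $A=A_{jt}$. Represent a point of $K_s$ by a convex combination of triples. Let $\tau$ be the weight of the link. Let $\alpha$ be the total weight of the triples with first component $c(u_{j-1})$, the link included. The total weight of the triples with $u(t)=v$ is $\beta=\xi_{j-1}(t,v)$.

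The triples (9) and the link have $z(A)=1/4$. The surviving triples (10) with $u=u_{j-1}$ have $z(A)\ge1/2$. All others have $z(A)\ge0$. Therefore

$$4z(A)\ge(1-\beta+\tau)+2(\alpha-\tau),$$

that is,

$$1-\tau\le2(1-\alpha)-(1-\beta)+(4z(A)-1).$$

Also $d_j\le1-\tau$, and (7) gives $d_{j-1}\ge(1-\delta)(1-\alpha)$. Consequently, on $K_s$,

$$d_j\le\frac{2}{1-\delta}\,d_{j-1}-\bigl(1-\xi_{j-1}(t,u_{j-1}(t))\bigr)+\bigl(4z(A_{jt})-1\bigr). \tag{12}$$

Now let $x$ be arbitrary. Each coordinate has a coefficient of modulus at most 4 in (12), so $x$ violates (12) by at most $4D(x)$. Scenario 0 gives $4z(A_{jt})-1\le4D(x)$ and $d_0(x)\le D(x)$.

We average (12) over $t$. The average of $1-\xi_{j-1}(t,u_{j-1}(t))$ is exactly $d_{j-1}$, so

$$d_j(x)\le\kappa\,d_{j-1}(x)+8D(x),\qquad\kappa=\frac{1+\delta}{1-\delta}\le1+3\delta. \tag{13}$$

This cancellation is the reason for having $p$ special scenarios in each layer: it prevents errors from growing exponentially along the chain. Since $\kappa^T\le e^3<21$, we obtain

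$$d_T(x)\le9T\kappa^TD(x)\le10pD(x). \tag{14}$$

In $\mathbf P^-$ we have $\tau=0$ in layer $T$. The same argument then gives (14) with 1 in place of $d_T(x)$, which is the second assertion.

Finally, suppose $D(x)\le1/n$ in $\mathbf P$. Choose $x'$ in a polytope of layer $T$ with $\|x-x'\|_1\le1/n$. Then $d_T(x')\le11p/n\le1/10$. The block $\xi_T'$ is a convex combination of vectors $c(u)$, so its entries are non-negative and sum to 1 for each $t$. It follows that

$$c(u_T)\cdot\xi_T'/p\ge9/10,\qquad c(u)\cdot\xi'_T/p\le\delta+d_T(x')\le1/5\quad\text{for }u\ne u_T.$$

A displacement of $\ell^\infty$ norm at most $1/10+1/n$ changes each of these numbers by at most $1/5$. Thus $u_T$ remains the unique maximizer. ∎

We next specify the responses. For $\rho\in C$ and $y\in K_s$ one has $\|x-y\|_1-\rho\cdot x\ge-\rho\cdot y$. Hence every maximizer of $\rho\cdot y$ over $K_s$ is a valid response, and it determines $g_s(\rho)$.

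Ties are broken lexicographically. Write $y\succ y'$ if $(\rho\cdot y,y_1,\dots,y_n)$ is lexicographically greater than the corresponding vector for $y'$. The response is the greatest point of $K_s$. The order is compatible with addition and with multiplication by positive scalars, and we apply it to individual blocks by filling the other coordinates with zeros. The response thus consists of the greatest triple on the list, together with coordinates that depend on $\rho$ alone.

For a price $\rho$ sent to $(j,t,v)$, define its *guess* to be the polynomial $u$ with $u(t)=v$ for which $c(u)$, placed in block $j-1$, is greatest. Arrange the unit vectors of the $z$ block so that $e_{i_1}\succ\dots\succ e_{i_m}$. If the scenario is special, define the *rank* of $\rho$ to be the least $\nu$ with $i_\nu\in A_{jt}$.

**Proposition 3.** *Let a price $\rho\in C$ be sent to a special scenario $(j,t,v)$.*

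(i) *If its guess is not $u_{j-1}$, the response is that of the standard list, whether or not the link is present.*

(ii) *If the link is omitted, the response is determined by $\rho$, $u_{j-1}$ and the rank.*

(iii) *If the rank is at most $m/2$, omitting the link does not change the response.*

*Proof.* The greatest standard triple is either of type (9), or of type (10) with $u$ equal to the guess. Under the hypothesis of (i) it has not been deleted. Since the link lies in the convex hull of the standard list, this triple is still greatest.

Let $\nu$ be the rank, and let $c(\hat u)$ be the greatest of the vectors $c(u')$ in block $j$. Among the surviving triples (10) with $u=u_{j-1}$, the greatest is

$$\bigl(c(u_{j-1}),c(\hat u),\tfrac12(e_{i_1}+e_{i_\nu})\bigr). \tag{15}$$

The triples with $u\ne u_{j-1}$ are unchanged. This proves (ii).

Suppose $\nu\le m/2$. The first $m/2$ unit vectors are $\preceq e_{i_1}$, and the others are $\preceq e_{i_\nu}$. Hence $\bar z\preceq\frac12(e_{i_1}+e_{i_\nu})$, so the link does not exceed (15). This proves (iii). ∎

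**Proposition 4.** *Let a price method run for $R$ rounds and then name at most $n^4$ points. Outside an event of probability at most $n^{-2}$, it receives the same answers from $\mathbf P$ and $\mathbf P^-$, and none of the points it names decodes to $u_T$.*

*Proof.* By conditioning on its random choices, we may suppose the method deterministic. Divide the rounds into $T$ periods of $p^3$ rounds each. Consider a simulated run in which, during period $j$:

- scenario 0 and the layers below $j$ answer as in $\mathbf P$;
- layer $j$ answers as in $\mathbf P$ with its links omitted;
- the layers above $j$ answer from their standard lists.

All the probabilities below refer to this simulated run.

Let $E_1$ be the event that, in some period $j$, a price sent to a layer $i>j$ has guess $u_{i-1}$. The run through period $j$ does not depend on $u_j,\dots,u_T$. Each such guess is therefore correct with probability $p^{-20}$, and

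$$\Pr(E_1)\le RNp^{-20}\le p^{-13}. \tag{16}$$

Let $E_2$ be the event that, in some period $j$, a price sent to a special scenario of layer $j$ has rank greater than $m/2$. Fix $j$ and $t$, and condition on all the hidden data except $A=A_{jt}$. This set plays no part before period $j$. By Proposition 3(ii), it enters period $j$ only through the ranks of the $p^3=m/16$ prices sent to its own scenario.

Compute each rank by examining $i_1,i_2,\dots$ until a member of $A$ is found. At most $m/16$ distinct members are found during the period. Afterwards, examine the remaining indices in increasing order. The next new index to be examined is always determined by the previous outcomes. The outcomes for new indices are therefore distributed as in sampling without replacement from $m$ objects, of which $m/4$ are marked.

If some rank exceeds $m/2$, then the first $m/2$ new indices are all examined during the period, and at most $m/16$ of them are marked. The expected number marked is $m/8$. For a sample of size $k$ without replacement, the probability of falling at least $b$ below the mean is at most $\exp(-2b^2/k)$ [Hoeffding (1963, Theorems 1 and 4)]. Summing over $j$ and $t$ gives

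$$\Pr(E_2)\le Tp\exp(-m/64). \tag{17}$$

The entire simulated run is independent of $u_T$, and a point decodes to at most one polynomial. The event $E_3$ that a named point decodes to $u_T$ thus satisfies

$$\Pr(E_3)\le n^4p^{-20}\le136^4p^{-8}. \tag{18}$$

For large $n$, the sum of (16)–(18) is at most $n^{-2}$.

Outside $E_1\cup E_2$, Proposition 3(i) and (iii) show that every simulated answer is the true answer in both $\mathbf P$ and $\mathbf P^-$. By induction on the rounds, both true runs then coincide with the simulated one. ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. Let $\varepsilon=n^{-2}$, and consider any one of these tasks:*

(i) *finding an $\varepsilon$-optimal decision;*

(ii) *finding an $\varepsilon$-optimal price system;*

(iii) *estimating $\min F$ to within $\varepsilon$.*

*Every price method using at most $c_0n^{4/3}$ rounds succeeds with probability less than $2/3$ on some program (1). That program can be taken to be linear, of size polynomial in $n$, with complete recourse and at most $n$ equally likely scenarios.*

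*Proof.* Choose $c_0$ so that $c_0n^{4/3}\le R-1$. It suffices to bound the probability of success averaged over the hidden data.

An $\varepsilon$-optimal decision for $\mathbf P$ has $D(x)\le N\varepsilon\le1/n$, so it decodes to $u_T$. By Proposition 4, task (i) is accomplished with probability at most $n^{-2}$.

By Proposition 2, the optimal value of $\mathbf P^-$ is at least $1/(10pN)>2\varepsilon$. An $\varepsilon$-optimal price system for $\mathbf P^-$ therefore has $G(\rho)>0$. Let the method send its proposed price system in one further round. The answers determine $G(\rho)$. Since $G\le0$ in $\mathbf P$, success requires the answers from the two programs to differ. Task (ii) is thus accomplished on $\mathbf P^-$ with probability at most $n^{-2}$.

No number is within $\varepsilon$ of both optimal values. The probabilities of accomplishing (iii) on $\mathbf P$ and on $\mathbf P^-$ therefore have sum at most $1+n^{-2}<4/3$. ∎

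**Corollary A.** *Let $n$ be sufficiently large, and let at most $n$ polytopes in $[0,1]^n$ be accessible through one linear maximization over each of them per round. Suppose that either they have a common point, or every point is at $\ell^1$ distance at least $n^{-1/3}/10$ from one of them. Deciding which case holds, with probability at least $2/3$, takes more than $c_0n^{4/3}$ rounds in the worst case.*

*Proof.* Use the polytopes of $\mathbf P$ and $\mathbf P^-$, and argue as for task (iii). ∎

## 4. Rates of convergence

Theorem 1 leaves open the possibility that a price method converges quickly after a slow start. We exclude this, down to accuracy $2^{-n}$, by repeating the construction at smaller scales in the same coordinates. Put

$$\theta=n^{-6},\qquad\gamma=n^{-14}.$$

It is convenient to define costs through their conjugates. Let $\Gamma$ be a finite convex function on $\mathbb R^n$ that has a subgradient in $C$ at each point of $C$. Set

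$$\Gamma^\flat(x)=\max_{\rho\in C}\{\rho\cdot x-\Gamma(\rho)\}. \tag{19}$$

Then $\Gamma^\flat\in\mathscr F$. If $\rho\in C$ and $\chi\in\partial\Gamma(\rho)\cap C$, then $\chi$ minimizes $\Gamma^\flat(x)-\rho\cdot x$ over $\mathbb R^n$. Thus $\chi$ is a valid response, and the value (3) is $\Gamma(\rho)$.

We first smooth the program $\mathbf P$. With $g_s$ as in (3), put

$$\psi_s=\bigl(\tfrac14g_s+\tfrac14|\cdot|^2\bigr)^\flat,\qquad\Psi=\frac1N\sum_s\psi_s. \tag{20}$$

If $\chi$ is the response to $\rho\in C$ in $\mathbf P$, we take $\chi/4+\rho/2$ as the response for $\psi_s$. The function in parentheses is strongly convex with modulus $1/2$, so $\nabla\psi_s$ is 2-Lipschitz. By the minimax theorem,

$$\psi_s(x)=\min_{y\in K_s/4}\ \sum_i\varphi(x_i-y_i),$$

where $\varphi(t)=t^2$ for $|t|\le1/2$ and $\varphi(t)=|t|-1/4$ otherwise. Hence $\Psi\ge0$ and $\Psi(x^*/4)=0$.

If $\Psi(x)\le\theta n$, then every $\psi_s(x)\le n^{-4}$, so $x$ is within Euclidean distance $n^{-2}$ of every $K_s/4$. Therefore

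$$\Psi(x)\le\theta n\quad\text{implies}\quad D(4x)\le1/n\ \text{ and }\ x\in\tfrac12C. \tag{21}$$

Next let $\Lambda=(\frac12|\cdot|^2)^\flat$, whose response to $\rho\in C$ is $\rho$. The following proposition hides a small copy of any cost inside $\Lambda$.

**Proposition 5.** *Let $a\in\frac12C$, and let $f\in\mathscr F$ satisfy $|f(0)|\le n$. There is a cost $\Pi_af\in\mathscr F$, with $|\Pi_af(0)|\le n$, having these properties.*

(i) *For $h\in C$,*

$$\Pi_af(a+\gamma h)=\tfrac12|a|^2-\frac1n+\gamma a\cdot h+\frac\gamma n f(h).$$

(ii) *Its answer to $\rho\in C$ is computable from $a$ and the answer of $f$ to the price $n(\rho-a)$.*

(iii) *If $\rho\in C$ and $\|\rho-a\|_\infty>1/100$, its answer is that of $\Lambda$.*

*Proof.* Let $g$ correspond to $f$ by (3). Put $\Pi_af=\Gamma^\flat$, where

$$\Gamma(\rho)=a\cdot\rho-\tfrac12|a|^2+\max\Bigl\{\tfrac12|\rho-a|^2,\ \frac1n+\frac\gamma n\,g\bigl(n(\rho-a)\bigr)\Bigr\}. \tag{22}$$

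Let $\rho\in C$. When the first term attains the maximum, $\Gamma(\rho)=\frac12|\rho|^2$ and we respond with $\rho$. Otherwise we respond with $a+\gamma\chi$, where $\chi$ is the response of $f$. In both cases the response is a subgradient of $\Gamma$ lying in $C$. This proves (ii).

The assumptions on $f$ give $-n\le g(r)\le\|r\|_1+2n$. For $\rho\in C$, the second term of the maximum therefore lies between $1/(2n)$ and $2/n$. This proves (iii) for large $n$. It also gives $\Gamma(0)\le2/n$. Since $\Gamma\ge0$, we have $|\Pi_af(0)|\le2/n$.

To prove (i), put $\rho=a+r/n$ in (19). Keeping only the second term of the maximum in (22), and using $r\cdot h-g(r)\le f(h)$, we obtain the inequality $\le$. For the reverse inequality choose $r\in\partial f(h)\subset C$. Then $\rho\in C$ and $\frac12|\rho-a|^2\le1/(2n)$. Thus the second term attains the maximum, and equality holds. ∎

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $n$ and all $\varepsilon$ with $2^{-n}\le\varepsilon\le n^{-2}$. For every price method using at most*

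$$c_1\,n^{4/3}\,\frac{\log(1/\varepsilon)}{\log n}$$

*rounds, there is a program (1) with at most $n^2$ scenarios on which it finds an $\varepsilon$-optimal decision with probability at most $1/n$.*

*Proof.* For $\varepsilon>n^{-21}$ this follows from the proof of Theorem 1(i), if $c_1$ is small enough. Otherwise put

$$M=\left\lfloor\frac{\log(1/\varepsilon)}{21\log n}\right\rfloor,$$

so that $1\le M\le n$. We show that $MR$ rounds do not suffice.

Take $M$ independent copies of the hidden data, called *levels*. Let $\psi_{ks}$, $\Psi_k$ and $x_k^*$ belong to level $k$, and denote the last polynomial of that level by $u^{(k)}$. Scenario $(k,s)$ has probability proportional to $\theta^{k-1}$ and cost

$$\Pi_{a_1}\cdots\Pi_{a_{k-1}}\psi_{ks}. \tag{23}$$

It remains to choose the centers $a_k$. Put $w_k=\theta+\dots+\theta^{M-k}\le2\theta$, with $w_M=0$. Along with the centers we define convex functions $H_k$ such that $H_k(0)=0$, $\nabla H_k(0)=0$ and $\nabla H_k$ is $2\theta$-Lipschitz. These conditions imply $0\le H_k(x)\le\theta|x|^2$.

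Start with $H_1=0$. For $k<M$, put $J_k=H_k+\Psi_k$, and let $a_k$ minimize $J_k(x)+\frac12w_k|x|^2$ over $\mathbb R^n$. Comparison with $x_k^*/4$ gives

$$\Psi_k(a_k)\le\theta n. \tag{24}$$

In particular $a_k\in\frac12C$, by (21). Moreover $\nabla J_k(a_k)=-w_ka_k$. Define

$$H_{k+1}(h)=\frac{n}{\theta\gamma}\bigl[J_k(a_k+\gamma h)-J_k(a_k)+\gamma w_ka_k\cdot h\bigr]. \tag{25}$$

This function and its gradient vanish at 0. Its gradient is Lipschitz with constant at most $3n\gamma/\theta\le2\theta$, as required. Observe that $a_k$ depends only on the first $k$ levels.

We next locate the $\varepsilon$-optimal decisions. Let

$$W_k=H_k+\sum_{i=k}^M\frac{\theta^{i-k}}{N}\sum_s\Pi_{a_k}\cdots\Pi_{a_{i-1}}\psi_{is},$$

where an empty product of operators is the identity. Then $W_1=(1+w_1)F$ and $W_M=H_M+\Psi_M$. Since $\theta\gamma/n=n^{-21}$, Proposition 5(i) and (25) give

$$W_k(a_k+\gamma h)=\text{const}+n^{-21}W_{k+1}(h)\qquad\text{for }h\in C.$$

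Let $Z=Z_1\circ\dots\circ Z_{M-1}$, where $Z_k(h)=a_k+\gamma h$. Then $Z(C)\subset C$, and

$$W_1(Z(h))=\text{const}+n^{-21(M-1)}W_M(h)\qquad\text{for }h\in C. \tag{26}$$

Let $x$ be $\varepsilon$-optimal, and put $h^*=x_M^*/4$. By convexity, $W_1\le W_1(Z(h^*))+2\varepsilon$ on the segment from $Z(h^*)$ to $x$. The choice of $M$ ensures $2\varepsilon\le n^{-21(M-1)}\theta$. By (26), any point $Z(h)$ of the segment with $h\in C$ satisfies

$$\Psi_M(h)\le W_M(h)\le W_M(h^*)+\theta\le\theta n.$$

By (21), such an $h$ lies in $\frac12C$. The segment therefore never reaches the boundary of $Z(C)$, and the inequality applies to $x$ itself. It follows from (21) and Proposition 2 that

$$4Z^{-1}(x)\ \text{ decodes to }\ u^{(M)}. \tag{27}$$

Finally, consider a method using $MR$ rounds, and divide them into $M$ epochs of $R$ rounds. In a simulated run, during epoch $k$, let the levels up to $k$ answer truthfully. Let every scenario of a higher level answer as if its cost were $\Pi_{a_1}\cdots\Pi_{a_{k-1}}\Lambda$.

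By Proposition 5(ii) and (5), a price sent in epoch $k$ to a higher level reduces to a single price $\rho'\in C$ sent to a cost of the form $\Pi_{a_k}f$. This reduction uses only $a_1,\dots,a_{k-1}$. By Proposition 5(iii), the simulated answer is correct unless $\|\rho'-a_k\|_\infty\le1/100$. In that case $4\rho'$ decodes to $u^{(k)}$, by (24), (21) and Proposition 2.

Condition on the levels below $k$ and on the random choices of the method. This fixes $a_1,\dots,a_{k-1}$ and the simulated run before epoch $k$. Each price sent to scenario $(k,s)$ reduces to one price sent to scenario $s$ of the $k$th copy of $\mathbf P$. Epoch $k$ is therefore an $R$-round price method for that copy.

Let this method name all the points $4\rho'$ described above. If $k=M$, let it name $4Z^{-1}(x)$, where $x$ is the final output. It names at most $MNR+1\le n^4$ points. By Proposition 4, one of them decodes to $u^{(k)}$ with probability at most $n^{-2}$.

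Thus, outside an event of probability at most $Mn^{-2}\le1/n$, the simulated run is the true run and its output fails (27). Averaging over the hidden data completes the proof. ∎

**Corollary B.** *For large $n$, finding an $n^{-7}$-optimal decision with probability at least $2/3$ takes $\Omega(n^{4/3})$ price rounds in the worst case, even with at most $n$ equally likely scenarios whose costs are differentiable with 2-Lipschitz gradients.*

*Proof.* Take $M=1$ in the preceding argument. The costs are the $\psi_s$, and the only condition needed on the accuracy is $2\varepsilon\le\theta$. ∎

## 5. Prices and quantities

A Kuhn–Tucker pair can be verified with one round of each kind: a quantity round gives $F(\bar x)$ and a price round gives $G(\rho)$. The theorems concern the work of finding such a pair. For large $n$ and $2^{-n}\le\varepsilon\le n^{-2}$, the worst-case number of rounds with linear prices exceeds that with trial decisions by a factor of order at least $n^{1/3}/\log n$. By Theorem 1(ii) and Proposition 1, at accuracy $n^{-2}$ even the equilibrium prices are found faster, in the worst case, by announcing quantities.

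The block $z$ accounts for the difference. Its correct value $\bar z$ is known from the start, and a quantity method simply imposes it. A price method must find a price at which a special scenario chooses the link, and this takes order $n$ rounds. The search cannot begin until the preceding link has been found, and it must be made anew in each layer.

The linearity of the prices is used throughout Proposition 3. The bounds therefore do not apply to progressive hedging [Rockafellar–Wets (1991)], which adds a quadratic term to each scenario problem. Nor do they apply to methods that inspect the data of the recourse problems. They do apply to stabilization terms placed in the master problem, since these affect only the choice of the next prices.

We have not determined the exact complexity of price methods. At accuracy $n^{-2}$ it lies between $\Omega(n^{4/3})$ and $O(n^2\log^2n)$ rounds.
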